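# SPEED IS EQUIVALENT TO SMOOTHNESS IN STOCHASTIC APPROXIMATION OVER INVARIANT CLASSES OF STRONGLY CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**1. Summary.** The point $\theta$ of minimum of a strongly convex function $f$ on $R^k$ with Lipschitz gradient is to be approximated from $n$ sequentially chosen values, observed with normal errors. Bounds for the Hessian and for $|\theta|$ are known. Call a class of such functions invariant if it is closed under averaging translates of the Hessian (see 2.4). For every non-quadratic $f$, the minimax mean square error on the smallest invariant class containing $f$ has the order of

$$\rho_n(f)=\inf_{\lambda\ge1}\,[A_f(\lambda)^2+\lambda^2/n].\tag{1}$$

Here $A_f(\lambda)$ is the error of best uniform approximation of $\nabla f$ on $R^k$ by gradients of entire functions of exponential type $\lambda$.

For every speed $r_n$ with $nr_n$ nondecreasing, we find the largest invariant class on which some procedure attains it, the constant being allowed to depend on $f$. The speed $n^{-1}$ corresponds exactly to the functions of exponential type, and $n^{-1}\log^2n$ to the uniformly analytic functions. For $s>2$, the speed $n^{-(s-1)/s}$ corresponds to Hölder–Zygmund smoothness $s$. We also determine, up to constant factors, how many observations a single procedure needs to meet prescribed tolerances at all degrees of smoothness at once.

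**2. The results.** We write $|\cdot|$ for the Euclidean norm and $\|g\|=\sup_{R^k}|g|$. The dimension $k$ and numbers $0<K_0<K_1$, $\sigma>0$ are fixed. The letters $c,C,C_1,\dots$ denote positive constants which depend only on these, unless another dependence is shown. Formulas are numbered within paragraphs.

2.1. *Functions considered.* The class $\mathcal K$ consists of all $f:R^k\to R$ such that $f-K_0|x|^2/2$ and $K_1|x|^2/2-f$ are convex and the point of minimum satisfies $|\theta_f|\le1$. The gradient is then Lipschitz, and the Hessian $H_f$ exists almost everywhere.

2.2. *Procedures.* A procedure chooses points $Z_1,Z_2,\dots$ anywhere in $R^k$ and observes $f(Z_i)+e_i$. After $n$ observations it reports $X_n$. Every choice may depend on the past and on auxiliary randomization.

The $e_i$ are independent $N(0,\sigma^2)$. For the upper bounds it suffices that they have conditional mean zero and conditional variance at most $\sigma^2$. For $\mathcal F\subset\mathcal K$ put

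$$R_n(\mathcal F)=\inf\ \sup_{f\in\mathcal F}E_f|X_n-\theta_f|^2,$$

the infimum being over all procedures.

2.3. *The measure of smoothness.* Let $\mathcal E_\lambda$ be the set of smooth real functions of at most polynomial growth whose Fourier transform is supported in $\{|\xi|\le\lambda\}$. These extend to entire functions of exponential type at most $\lambda$. Set

$$A_f(\lambda)=\inf\{\|\nabla f-\nabla g\|;\ g\in\mathcal E_\lambda\},$$

and define $\rho_n(f)$ by (1.1).

2.4. *Invariant classes.* For $f\in\mathcal K$ let $\mathcal M(f)$ be the set of $g\in\mathcal K$ such that

$$H_g=\int H_f(\cdot+a)\,\mu(da)$$

for some probability measure $\mu$. A class $\mathcal F\subset\mathcal K$ is *invariant* if $f\in\mathcal F$ implies $\mathcal M(f)\subset\mathcal F$. Thus $\mathcal M(f)$ is the smallest invariant class containing $f$.

Invariance means that the hypothesis on $f$ survives a shift of the origin, the addition of an affine function and a random error in setting the argument. Hölder, Besov and Gevrey bounds on $H_f$ define invariant classes, whether they are isotropic or not. So do one-sided bounds on derivatives of order at least two. Unions and intersections of invariant classes are invariant. For linear difference schemes a single function can take the place of the class (see 3.10).

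2.5. THEOREM. *For every nonempty invariant class $\mathcal F$ and every $n\ge1$,*

$$c\sup_{f\in\mathcal F}\rho_n(f)\le R_n(\mathcal F)+n^{-1}\le C\sup_{f\in\mathcal F}\rho_n(f).\tag{1}$$

*If $f\in\mathcal K$ is not a quadratic polynomial, then*

$$c(f)\rho_n(f)\le R_n(\mathcal M(f))\le C\rho_n(f).\tag{2}$$

The next theorem is the main result. A *speed* is a positive sequence $r=(r_n)$ with $nr_n$ nondecreasing. Put

$$\mathcal S(r)=\{f\in\mathcal K;\ \rho_n(f)=O(r_n)\}.$$

2.6. THEOREM. *Let $r$ be a speed.*

(a) *The class $\mathcal S(r)$ is invariant, and there is one procedure such that $E_f|X_n-\theta_f|^2=O(r_n)$ for every $f\in\mathcal S(r)$.*

(b) *Let $\mathcal F$ be invariant. Suppose that for some procedure $|X_n-\theta_f|^2/r_n$ is bounded in probability under each $f\in\mathcal F$. Then $\mathcal F\subset\mathcal S(r)$.*

No uniformity in $f$ is assumed in (b).

2.7. COROLLARY. *The largest invariant class on which $r$ is attainable consists of the $f\in\mathcal K$ with the following property.*

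(a) *For $r_n=n^{-1}$: $f\in\mathcal E_\lambda$ for some $\lambda$.*

(b) *For $r_n=n^{-1}\log^{2\gamma}(n+1)$, $\gamma>0$: there is a $D$ such that $\|\partial^\alpha f\|\le D^{|\alpha|}(|\alpha|!)^\gamma$ for all multi-indices with $|\alpha|\ge2$.*

(c) *For $r_n=n^{-(s-1)/s}$, $s>2$: $H_f$ is in the Hölder–Zygmund space of order $s-2$.*

2.8. *Remark.* Fabian (1969) obtained the error $o(n^{-1}\log^3n)$ for functions analytic near $\theta$. In his Remark 2.7 he expected that $n^{-1}$ cannot be reached even with a constant depending on $f$.

By 2.7(b), the speed belonging to uniform analyticity is $n^{-1}\log^2n$, while $n^{-1}\log^3n$ belongs to the Gevrey class of order $3/2$. Fabian's class contains the invariant class of 2.7(b) with $\gamma=1$. The latter contains an $f$ with $\rho_n(f)\ge cn^{-1}\log^2n$ (see 3.7). Hence no speed $o(n^{-1}\log^2n)$ is attainable on his class, and 2.7(a) shows exactly what an invariant class must satisfy to allow $n^{-1}$.

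Our upper bounds ask for more than his in two respects. Smoothness is measured on all of $R^k$, and the bounds in 2.1 and 2.2 are known.

2.9. *Unknown smoothness.* A *profile* is a nondecreasing sequence $\varepsilon=(\varepsilon_j)_{j\ge0}$ in $(0,\infty]$ with $\varepsilon_0<\infty$. The entry $\varepsilon_j$ is the error tolerated for functions which need frequencies up to $2^j$. We ask when one procedure can satisfy

$$E_f|X_n-\theta_f|^2\le B\inf_j\,[A_f(2^j)^2+\varepsilon_j^2]\qquad\text{for all }f\in\mathcal K.\tag{1}$$

With $j$ running over the finite entries, put

$$N(\varepsilon)=\sum_j\frac{4^j}{\varepsilon_j^2}+\sup_j\frac{4^j}{\varepsilon_j^2}\log\frac{\varepsilon_j}{\varepsilon_0}.\tag{2}$$

Call $\varepsilon$ *reduced* if every finite entry satisfies $\varepsilon_j\le2^{-j}$. We shall see that $A_f(\lambda)\le C/\lambda$ on $\mathcal K$. Therefore, if $\varepsilon_0\le1$, replacing all entries $\varepsilon_j>2^{-j}$ by $\infty$ changes the right side of (1) by at most a factor $C$.

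2.10. THEOREM. *If $n\ge N(\varepsilon)$, some procedure satisfies* (2.9.1) *with $B=C$. Conversely, if $\varepsilon$ is reduced and some procedure satisfies* (2.9.1) *for an $n\ge1$, then $n\ge c(B)N(\varepsilon)$.*

For example, take $\varepsilon_j=2^jm^{-1/2}$ for $16^j\le m$ and $\varepsilon_j=\infty$ otherwise. We find that order $m\log m$ observations are necessary and sufficient to attain $C\rho_m(f)$ for all $f\in\mathcal K$ simultaneously. The next statement allows the constants to depend on $f$.

2.11. COROLLARY. *Let $\pi_j$ be positive and nondecreasing. A procedure with*

$$E_f|X_n-\theta_f|^2=O\Big(\inf_j\,[A_f(2^j)^2+4^j\pi_j/n]\Big)\qquad\text{for each }f\in\mathcal K\tag{1}$$

*exists if and only if $\sum_j1/\pi_j<\infty$.*

In particular, no procedure attains $O(\rho_n(f))$ for every $f\in\mathcal K$. With $\pi_j=(j+1)^2$, one procedure which is told nothing about smoothness has error $O(n^{-1})$ on functions of exponential type. On uniformly analytic functions it has error $O(n^{-1}\log^2n\,(\log\log n)^2)$.

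2.12. *Remark on earlier work.* That smoothness accelerates the method of Kiefer and Wolfowitz (1952) was shown by Fabian (1967, 1969). Minimax rates for a given finite smoothness are due to Chen (1988) and to Polyak and Tsybakov (1990). The design in 3.2 is a variant of the randomized kernel estimate of the latter paper. The dependence on $k$, which we do not track, was studied for Hölder classes by Akhavan et al. (2024), Zhang et al. (2026) and Loginov et al. (2026). These results start from a smoothness class and find its speed. We know of no earlier theorem on this problem in the opposite direction.

Benchmarks for individual functions were given by Zhu et al. (2016) for noisy gradients, and by Wang, Balakrishnan and Singh (2018) within a fixed Hölder ball. Theorem 2.6 resembles the maxiset theorems of Kerkyacharian and Picard (2002). Those concern particular estimators in non-sequential models, whereas 2.6(b) covers all sequential procedures.

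The use of a hardest pair follows Le Cam's method and Donoho and Liu (1991). Comparing estimates of different resolution is the idea of Lepski (1990). The second term of (2.9.2) is the cost of adaptation identified by him and by Brown and Low (1996). The first term arises because different frequencies must be examined at different points. To make the two costs add rather than multiply, we repeat the comparisons sequentially, in the spirit of Wald's test and of the noisy search of Feige et al. (1994).

**3. Proofs.** We first prove the direct part of 2.10, from which all the upper bounds follow.

3.1. *Preliminaries.* Fix a real even Schwartz function $\phi$ whose Fourier transform is 1 for $|\xi|\le3/2$ and 0 for $|\xi|\ge2$. For $\lambda>0$ put

$$\phi_\lambda(x)=\lambda^k\phi(\lambda x),\qquad h_\lambda=f-f*\phi_\lambda.$$

We have $f*\phi_\lambda\in\mathcal E_{2\lambda}$, and $g*\phi_\lambda=g$ for $g\in\mathcal E_\lambda$. Together with the Lipschitz property of $\nabla f$, this gives

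$$A_f(2\lambda)\le\|\nabla h_\lambda\|\le C_1A_f(\lambda),\qquad \|\nabla h_\lambda\|\le C/\lambda.\tag{1}$$

Since $h_\lambda*\phi_{\lambda/2}=0$, we have $h_\lambda(x)=\int[h_\lambda(x)-h_\lambda(x-y)]\phi_{\lambda/2}(y)\,dy$. This yields an inequality of Bohr's type,

$$\|h_\lambda\|\le C\lambda^{-1}\|\nabla h_\lambda\|.\tag{2}$$

The same argument applies to the derivatives of $h_\lambda$.

Put $f_a(x)=f(x+a)-f(a)-x'\nabla f(a)$. The members of $\mathcal M(f)$ are the functions

$$g(x)=\int f_a(x)\,\mu(da)+v'x+v_0\tag{3}$$

with $|\theta_g|\le1$. Here $v=\nabla g(0)$ and $v_0=g(0)$. For such $g$ we have $g-g*\phi_\lambda=\int h_\lambda(\cdot+a)\,\mu(da)$. By (1), $A_g(2\lambda)\le C_1A_f(\lambda)$, and so

$$\rho_n(g)\le C\rho_n(f)\qquad\text{for }g\in\mathcal M(f).\tag{4}$$

Let $P_f$ be the law of the whole experiment up to time $n$. The chain rule for the Kullback–Leibler divergence gives

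$$\mathrm{KL}(P_f,P_g)=(2\sigma^2)^{-1}E_f\sum_{i\le n}[f(Z_i)-g(Z_i)]^2.\tag{5}$$

If $\|f-g\|\le\sigma n^{-1/2}$, Pinsker's inequality bounds the total variation distance by $1/2$. With $d=|\theta_f-\theta_g|/2$ we then have

$$P_f(|X_n-\theta_f|\ge d)+P_g(|X_n-\theta_g|\ge d)\ge\tfrac12.\tag{6}$$

Finally, if $g\to f$ pointwise, then $P_g\to P_f$ in total variation by Scheffé's lemma.

3.2. *The design.* Let $|x|\le1$ and $\lambda\ge1$. Draw $U$ with density $|\nabla\phi|/\int|\nabla\phi|$, take observations $y_\pm$ at $x\pm U/\lambda$, and set

$$Y=\frac\lambda2\Big(\int|\nabla\phi|\Big)\frac{\nabla\phi(U)}{|\nabla\phi(U)|}\,(y_--y_+).$$

Since $\nabla\phi$ is odd, $EY=\nabla(f*\phi_\lambda)(x)$. Also $|f(x+u)-f(x-u)|\le2K_1|u|(2+|u|)$. Thus

$$|EY-\nabla f(x)|\le C_1A_f(\lambda),\qquad E|Y|^2\le C\lambda^2.\tag{1}$$

3.3. LEMMA. *Let $N=N(\varepsilon)<\infty$ and $|x|\le1$. There is an estimate $G$, always using at most $CN$ observations, such that for every $f\in\mathcal K$*

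$$E|G-\nabla f(x)|^2\le C\beta^2,\qquad\text{where }\beta=\inf_j\max\{A_f(2^j),\varepsilon_j\}.$$

PROOF. Note that $|\nabla f(x)|\le2K_1$ and $\beta\ge\varepsilon_0$. If $\varepsilon_0>1$, take $G=0$. Otherwise let $\eta_i=2^i\varepsilon_0$, and let $I$ be the last index with $\eta_I\le1$. For $0\le i\le I$, let $\lambda_i$ be the largest $2^j$ with $\varepsilon_j\le\eta_i$, and put $w_i=\lambda_i^2/\eta_i^2$. Then

$$w_i\ge1,\qquad w_{i-1}\le4w_i,\qquad\sum_iw_i\le\tfrac43N,\qquad iw_i\le2N.\tag{1}$$

For the third relation, sum a geometric series over the $i$ with $\lambda_i=2^j$. For the fourth, write $i\log2=\log(\varepsilon_j/\varepsilon_0)+\log(\eta_i/\varepsilon_j)$, which gives

$$iw_i\log2\le4^j\varepsilon_j^{-2}[\log(\varepsilon_j/\varepsilon_0)+1]\le N.$$

A *reading* at level $i$ is the average of $\lceil w_i\rceil$ new copies of $Y$ with $\lambda=\lambda_i$. Its mean is the nonrandom vector $m_i=\nabla(f*\phi_{\lambda_i})(x)$, and its mean square deviation is at most $C\eta_i^2$.

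A *comparison* at level $i\ge1$ takes new readings at levels $i$ and $i-1$. Given the past, their difference has mean square deviation at most $C_2\eta_i^2$. The comparison *succeeds* if this difference has norm at most $T\eta_i$, where $T=C_1+(60C_2)^{1/2}$.

The estimate is formed as follows.

1. Start at level $I$.
2. At level $i$, repeat comparisons until the successes at this level outnumber the failures. Then pass to level $i-1$. Charge $w_i$ for each comparison.
3. Stop on reaching level 0, or as soon as the total charge exceeds $7N$. Call the final level $\ell$.
4. Let $G$ be a new reading at level $\ell$, projected on the ball of radius $2K_1$.

By (1), at most $CN$ observations are used.

Let $i^*$ be the least $i$ with $\eta_i>\beta$, so that $\eta_{i^*}\le2\beta$. If $i^*>I$, then $\beta>1/2$ and the projection gives the assertion. Suppose $i^*\le I$. Some $j$ has both $\varepsilon_j$ and $A_f(2^j)$ below $\eta_{i^*}$. Since $A_f$ is nonincreasing, (3.2.1) gives

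$$|m_i-\nabla f(x)|\le C_1\eta_{i^*}\qquad(i\ge i^*).\tag{2}$$

*Stopping too early.* Let $i>i^*$. Then $|m_i-m_{i-1}|\le C_1\eta_i$, so a comparison at level $i$ fails with conditional probability at most $1/60$.

Let $\nu_i$ be the number of comparisons which would be made at level $i$ if the charge were not limited. It is odd. The event $\nu_i\ge2m+1$ requires $m$ failures among the first $2m$ comparisons, and so has conditional probability at most $15^{-m}$. Given the history on arrival at level $i$, it follows that

$$Ee^{\nu_i}\le e\sum_{m\ge0}(e^2/15)^m\le e^2.$$

By Jensen's inequality, $Ee^{t\nu_i}\le e^{2t}$ for $0\le t\le1$.

Apply this successively at all levels $l\ge i$ with $t=iw_l/(2N)$, which is at most 1 by (1). We obtain

$$P(\ell=i)\le P\Big(\sum_{l\ge i}w_l\nu_l>7N\Big)\le\exp\big(-\tfrac72i+\tfrac43i\big)\le e^{-2i}.$$

Consequently

$$E\eta_\ell^2\le\eta_{i^*}^2+\varepsilon_0^2\sum_i4^ie^{-2i}\le C\beta^2.\tag{3}$$

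*Going too far.* Let $1\le i\le i^*$ and $d_i=|m_i-m_{i-1}|$. If $d_i\ge2T\eta_i$, a comparison at level $i$ succeeds with conditional probability at most $p=4C_2\eta_i^2/d_i^2\le1/60$. Leaving the level requires $m+1$ successes among the first $2m+1$ comparisons, for some $m\ge0$. This has probability at most $\sum_m4^mp^{m+1}\le2p$. Hence

$$d_i^2P(\ell<i)\le C\eta_i^2,$$

and the same bound is trivial if $d_i<2T\eta_i$. By Minkowski's inequality,

$$\big(E\,|m_\ell-m_{i^*}|^2\,1_{\{\ell<i^*\}}\big)^{1/2}\le\sum_{i=1}^{i^*}d_iP(\ell<i)^{1/2}\le C\eta_{i^*}.\tag{4}$$

Relations (2) and (4) give $E|m_\ell-\nabla f(x)|^2\le C\beta^2$. By (3), the last reading has mean square distance at most $C\beta^2$ from $m_\ell$. The projection does not increase the error. ∎

3.4. *The upper bounds.* Let $n\ge N(\varepsilon)$ and $\kappa=1-K_0/K_1$, and let $\Pi$ be the projection on the unit ball. The map $x\mapsto\Pi(x-\nabla f(x)/K_1)$ fixes $\theta_f$ and has Lipschitz constant at most $\kappa$.

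Choose an integer $S\ge0$ with $\kappa^S\le\varepsilon_0$. Starting from 0, make the steps

$$x\leftarrow\Pi(x-G_s/K_1),\qquad s=S,S-1,\dots,0.$$

Here $G_s$ is the estimate of 3.3 at the current point, for the profile $C_3\kappa^{-s/2}\varepsilon$.

Since $N(t\varepsilon)=t^{-2}N(\varepsilon)$, the total number of observations is at most $CC_3^{-2}N(\varepsilon)\sum_s\kappa^s$. This is at most $n$ for a suitable $C_3\ge1$. The root mean square error at the end is at most

$$\kappa^{S+1}+C\sum_{s\ge0}\kappa^s\kappa^{-s/2}\beta\le C\beta,$$

where $\beta$ refers to the profile $\varepsilon$. This proves the direct part of 2.10.

For 2.5 let $\rho=\sup_{\mathcal F}\rho_n\ge1/n$, and let $J$ be the least integer with $4^J\ge2n\rho$. Then $A_f(2^J)^2\le2\rho$ for every $f\in\mathcal F$. The profile equal to $4\rho^{1/2}$ for $j\le J$, and infinite afterwards, has $N\le n$. This gives the upper bound in (2.5.1). The upper bound in (2.5.2) follows from (3.1.4).

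For 2.6(a), invariance also follows from (3.1.4). We may assume $r_1\ge1$. Put

$$x_j=2^j(nr_n)^{-1/2},\qquad\varepsilon_j=2r_n^{1/2}\max(1,x_j)^2.$$

Then $4^j\varepsilon_j^{-2}=\frac n4\min(x_j,x_j^{-1})^2$, and $N(\varepsilon)\le\frac n4(\frac83+1)\le n$.

Suppose $\rho_n(f)<D^2r_n$ with $D\ge1$. Then some $j$ has $A_f(2^j)\le Dr_n^{1/2}$ and $x_j\le2D$. The mean square error is therefore at most $CD^4r_n$.

This procedure depends on $n$. To obtain a single one, run the procedures for $1,2,4,\dots$ observations in turn and report the last completed result. At time $n$ it comes from a run of length $m$ with $n/4\le m\le n$. Since $r_m\le4r_n$, 2.6(a) is proved.

3.5. LEMMA. *Let $f\in\mathcal K$, $\lambda>0$ and $n\ge1$. There are $g$ and $u$ such that $g$ and $g+u$ belong to $\mathcal M(f)$, $g(0)=0$, $\nabla g(0)=0$, and*

$$\|u\|\le\sigma n^{-1/2},\qquad\|\nabla u\|\le K_0,\qquad|\nabla u(0)|\ge c\min\{A_f(\lambda),\lambda n^{-1/2}\}.$$

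PROOF. Let $h=h_{\lambda/2}$ and $b=\|\nabla h\|\ge A_f(\lambda)$. If $b=0$, take $u=0$ and $g=f_a$ for any $a$. Otherwise choose $a$ with $|\nabla h(a)|\ge b/2$.

The signed measure $\delta_0-\phi_{\lambda/2}(y)\,dy$ has total mass zero. Write it as $L(\mu_+-\mu_-)$, where $\mu_\pm$ are probability measures and $L\le C$. Put

$$g=\int f_{a+y}\,\mu_-(dy),\qquad u=t\,h(\cdot+a),\qquad t=\min\Big\{\frac1L,\ \frac{K_0}b,\ \frac{\sigma}{n^{1/2}\|h\|}\Big\}.$$

The Hessian of $g+u$ is the average of $H_f(\cdot+a+y)$ under the probability measure $(1-tL)\mu_-+tL\mu_+$. Its point of minimum has norm at most $|\nabla u(0)|/K_0\le1$. Hence $g+u\in\mathcal M(f)$.

By (3.1.2),

$$|\nabla u(0)|\ge tb/2\ge c\min\{b,1,\lambda n^{-1/2}\}.$$

This suffices, because $\min\{A_f(\lambda),\lambda n^{-1/2}\}\le\min\{C/\lambda,\lambda\}\le C$. ∎

3.6. *The converse parts of* 2.5 *and* 2.6. Suppose $\rho_n(f)\ge2/n$, and take $\lambda^2=n\rho_n(f)/2\ge1$. The definition of $\rho_n$ gives $A_f(\lambda)^2\ge\rho_n(f)/2$. So the pair in 3.5 satisfies

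$$|\nabla u(0)|^2\ge c\rho_n(f).\tag{1}$$

The points of minimum of $g$ and $g+u$ are at least $|\nabla u(0)|/K_1$ apart. By (3.1.6), $R_n(\mathcal M(f))\ge c\rho_n(f)$. If instead $\rho_n(f)<2/n$, the term $n^{-1}$ suffices. This proves (2.5.1).

If $A_f(\lambda)=0$ for all $\lambda>0$, then by (3.1.1) the Fourier transform of $\nabla f$ is supported at the origin. A Lipschitz polynomial is affine, so $f$ is then quadratic. For any other $f$, Lemma 3.5 with a fixed $\lambda$ gives $R_n(\mathcal M(f))\ge c(f)/n$. This proves (2.5.2).

To prove 2.6(b), fix $f\in\mathcal F$. The triples $(\mu,v,v_0)$ in (3.1.3) form a complete metric space, with the total variation distance for $\mu$. Convergence of triples implies locally uniform convergence of $g$ and $\nabla g$, and hence convergence of $\theta_g$. The triples with $|\theta_g|<1$ thus form a nonempty open set $\mathcal O$.

Let $F_m$ be the set of triples in $\mathcal O$ for which

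$$P_g(|X_n-\theta_g|^2>mr_n)\le\tfrac15\qquad\text{for all }n.$$

It is closed in $\mathcal O$, by the last sentence of 3.1 and Fatou's lemma. By hypothesis the sets $F_1,F_2,\dots$ cover $\mathcal O$. Baire's theorem shows that some $F_m$ contains a ball. Let $g_0$ be the function at its center, and $\theta_0$ its point of minimum.

For an $n$ with $\rho_n(f)\ge2/n$, take $g,u$ as in (1) and consider

$$g^{(i)}=(1-t)g_0+t\,(g+iu)(\cdot-\theta_0),\qquad i=0,1.$$

The functions $(g+iu)(\cdot-\theta_0)$ have the form (3.1.3), with $|v|$ and $|v_0|$ at most $C$. Hence there is a $t>0$, independent of $n$, for which both $g^{(i)}$ are represented by triples in the ball.

We have

$$\|g^{(1)}-g^{(0)}\|\le\sigma n^{-1/2},\qquad\nabla g^{(i)}(\theta_0)=it\nabla u(0).$$

So the two points of minimum are at least $t|\nabla u(0)|/K_1$ apart. By (3.1.6) and the definition of $F_m$, this distance is at most $2(mr_n)^{1/2}$. With (1) we obtain, for all $n$,

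$$\rho_n(f)\le\max\{2/n,\ Ct^{-2}mr_n\}.$$

Since $r_n\ge r_1/n$, it follows that $f\in\mathcal S(r)$. ∎

3.7. *Proof of* 2.7. A function $f$ belongs to $\mathcal S(r)$ if and only if, for some $D$,

$$A_f\big(D(nr_n)^{1/2}\big)\le Dr_n^{1/2}\qquad\text{for all }n.$$

Since $A_f$ is nonincreasing, in the three cases this means:

- (a) $A_f(\lambda)=0$ for some $\lambda$;
- (b) $A_f(\lambda)=O(\exp(-d\lambda^{1/\gamma}))$ for some $d>0$;
- (c) $A_f(\lambda)=O(\lambda^{1-s})$.

In case (a), (3.1.1) and (3.1.2) give $f=f*\phi_\lambda\in\mathcal E_{2\lambda}$. The converse is immediate.

The other two cases are the classical arguments of Jackson and Bernstein (see Nikol'skii (1975)). Put $\Delta_j=\nabla f*(\phi_{2^{j+1}}-\phi_{2^j})$. By (3.1.1),

$$\|\Delta_j\|\le CA_f(2^j),\qquad A_f(2^{j+1})\le\sum_{i\ge j}\|\Delta_i\|.\tag{1}$$

Bernstein's inequality states that $\|\partial^\alpha g\|\le\lambda^{|\alpha|}\|g\|$ for bounded $g\in\mathcal E_\lambda$. Apply it to the $\Delta_j$ and to $H_f*\phi_1$. Under (b), for $|\alpha|=m\ge2$,

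$$\|\partial^\alpha f\|\le C2^m+C(f)\sum_j2^{(j+2)(m-1)}\exp(-d2^{j/\gamma})\le D^m(m!)^\gamma$$

for a suitable $D$. Conversely, these bounds and repeated use of (3.1.2) give $\|\nabla h_\lambda\|\le(C/\lambda)^{m-1}D^m(m!)^\gamma$. Taking $m$ close to a small multiple of $\lambda^{1/\gamma}$ yields (b).

By (1), condition (c) is equivalent to $\|\Delta_j\|=O(2^{j(1-s)})$. By Bernstein's inequality and the argument for (3.1.2), this is equivalent to

$$\|H_f*(\phi_{2^{j+1}}-\phi_{2^j})\|=O(2^{-j(s-2)}).$$

For bounded $H_f$, this is the Littlewood–Paley definition of the Hölder–Zygmund space of order $s-2$. ∎

For the example used in 2.8, put $q(x)=(K_0+K_1)|x|^2/4$ and take

$$f=q+c\sum_{m\ge1}e^{-m}\cos(mx^{(1)})$$

with $c$ small, where $x^{(1)}$ is the first coordinate. The function $h_\lambda$ is periodic and retains all terms with $m\ge2\lambda$. Hence $A_f(\lambda)\ge ce^{-2\lambda}$ by (3.1.1), and $\rho_n(f)\ge cn^{-1}\log^2n$.

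3.8. *The converse part of* 2.10. Fix a Schwartz function $\psi\in\mathcal E_1$ with $\psi(0)=0$ and $|\nabla\psi(0)|=1$. Since $|\psi(x)|\le C\min(|x|,|x|^{-1})$,

$$\sum_{j\ge0}\psi(2^jx)^2\le C\qquad\text{for all }x.\tag{1}$$

Let $g\in\mathcal K$ and $0<\tau\le1$, and define

$$a_j=8K_1B^{1/2}\varepsilon_j,\qquad u_j(x)=a_j(\tau2^j)^{-1}\psi\big(\tau2^j(x-\theta_g)\big).$$

Suppose that a procedure has mean square error at most $B\varepsilon_*^2$ under $g$. Suppose also that, for all $j$ in a set $\mathcal J$, we have $\varepsilon_*\le\varepsilon_j<\infty$ and $g+u_j\in\mathcal K$, and that the mean square error under $g+u_j$ is at most $B\varepsilon_j^2$. We claim that

$$\sum_{j\in\mathcal J}\frac{4^j}{\varepsilon_j^2}+\sup_{j\in\mathcal J}\frac{4^j}{\varepsilon_j^2}\log\frac{\varepsilon_j}{\varepsilon_*}\le CB\tau^{-2}n.\tag{2}$$

The points of minimum of $g$ and $g+u_j$ are at least $8B^{1/2}\varepsilon_j$ apart. Consider the event $|X_n-\theta_g|\ge4B^{1/2}\varepsilon_j$. Its probability is at most $\varepsilon_*^2/(16\varepsilon_j^2)$ under $g$, and at least $15/16$ under $g+u_j$.

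Pinsker's inequality gives $\mathrm{KL}(P_g,P_{g+u_j})\ge1$. By (3.1.5),

$$2\sigma^2\tau^24^ja_j^{-2}\le E_g\sum_{i\le n}\psi\big(\tau2^j(Z_i-\theta_g)\big)^2.$$

The expectation is under the same law for every $j$. Summing over $j$ and using (1) bounds the first term of (2).

The divergence in the other direction, restricted to the same event, gives

$$Cn\,a_j^2\tau^{-2}4^{-j}\ge\mathrm{KL}(P_{g+u_j},P_g)\ge\frac{15}{16}\log\frac{16\varepsilon_j^2}{\varepsilon_*^2}-\log2\ge\log\frac{\varepsilon_j}{\varepsilon_*}.$$

This bounds the second term and proves (2).

Now assume (2.9.1) for a reduced profile. Take $g=q$ from 3.7, $\varepsilon_*=\varepsilon_0$ and $\mathcal J=\{j;\ a_j\le K_0\}$. Since $\varepsilon_j\le2^{-j}$, the Hessian of $u_j$ has norm at most $CB^{1/2}\tau$. So $q+u_j\in\mathcal K$ for $j\in\mathcal J$ if $\tau=\tau(B)$ is small. Moreover $q\in\mathcal E_1$ and $q+u_j\in\mathcal E_{2^j}$. Thus (2.9.1) supplies the error bounds required for (2).

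The remaining finite entries satisfy $c(B)<\varepsilon_j\le2^{-j}$. They add at most $C(B)$ to the sum in (2.9.2), so the whole sum is at most $C(B)n$. In particular $\varepsilon_0^{-2}\le C(B)n$. Their terms in the supremum are at most $C(B)\log(1/\varepsilon_0)\le C(B)n$. Hence $N(\varepsilon)\le C(B)n$. ∎

3.9. *Proof of* 2.11. Put $\varepsilon_j=2^j(\pi_j/n)^{1/2}$. Suppose $\sum1/\pi_j<\infty$. By monotonicity $j/\pi_j$ is bounded, and so is $\pi_j^{-1}\log(\pi_j/\pi_0)$. Thus $N(D\varepsilon)\le n$ for a $D$ independent of $n$. Theorem 2.10 and the successive runs of 3.4 give the required procedure.

Conversely, assume (2.11.1). Consider the Schwartz functions $u$ with compactly supported Fourier transform, and take their closure in the norm $\|u\|+\|\nabla u\|+\|H_u\|$. On a small open ball about 0 in this Banach space, $q+u\in\mathcal K$.

For each $n$, the mean square error under $q+u$ is lower semicontinuous in $u$, and the infimum in (2.11.1) is upper semicontinuous. By Baire's theorem, (2.11.1) holds with one constant $B$, for all $n$, on some smaller ball. We may choose its center $u$ so that $g=q+u$ lies in $\mathcal E_{2^{j_0}}$ for some $j_0$.

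Fix $J>j_0$ and take $\tau=1$ in 3.8. For large $n$, all the functions $g+u_j$ with $j_0\le j\le J$ come from this ball. Then (3.8.2), with $\varepsilon_*=\varepsilon_{j_0}$, gives

$$\sum_{j=j_0}^J1/\pi_j\le CB.$$

Since $J$ is arbitrary, the series converges. ∎

3.10. *Remark.* For difference schemes the lower bound holds for $f$ itself, with no class around it. Let $Y(x)=\sum_{i\le n}v_iy_i$, where $y_i$ is an observation at $x+z_i$ and $v_i,z_i\in R^k$ are fixed. Put

$$V=\sum_i|v_i|,\qquad b=\sup_x|EY(x)-\nabla f(x)|.$$

The variance of $Y(x)$ is at least $\sigma^2V^2/n$. Convolve the bias with $\delta_0-\phi_\lambda$ and use (3.1.2) to obtain

$$\|\nabla h_\lambda\|\le Cb+V\|h_\lambda\|\le Cb+C_4V\lambda^{-1}\|\nabla h_\lambda\|.$$

With $\lambda=\max(1,2C_4V)$ this gives $A_f(2\lambda)\le Cb$. Therefore every such design satisfies, for every $f\in\mathcal K$,

$$\sup_{x\in R^k}E|Y(x)-\nabla f(x)|^2+n^{-1}\ge c\rho_n(f).$$
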